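# Sign Patterns and the Complexity of Monotone Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign pattern of a program records, for each function and each variable, whether the dependence is increasing, decreasing, absent or unrestricted. To every pattern we attach an integer $\nu$, computable by maximum matching. For feasible Lipschitz programs on a box, the worst-case number of function evaluations needed to reach accuracy $\varepsilon$ grows with an exponent between $\nu$ and $2\nu$, and the upper bound is only linear in the number of variables and in the number of constraints. For smooth functions that are uniformly strictly monotone in every variable, we find the exact exponent. We also characterize the patterns whose smooth strictly monotone programs can always be convexified or concavified by transforming the variables separately and rescaling the function values. An example with exponent $5/2$ shows that the Lipschitz exponent need not be an integer.

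**Key words:** Convexification, Global optimization, Matching, Monotone programming, Oracle complexity, Sign pattern

## 1. Introduction

This paper is concerned with the problem

$$\begin{aligned}&\min\ g_0(x)\\ &\text{s.t. } g_j(x)\leqslant 0,\quad j=1,\ldots,m,\\ &x\in X=[0,1]^n.\end{aligned}\tag{1.1}$$

We assume that it is feasible and write $v^*$ for its optimal value. A *sign pattern* is a matrix $S$ with rows $0,\ldots,m$, columns $1,\ldots,n$ and entries in $\{+,-,0,*\}$. Problem (1.1) *has pattern* $S$ if $g_j$ is nondecreasing in $x_i$ when $S_{ji}=+$, nonincreasing when $S_{ji}=-$, and independent of $x_i$ when $S_{ji}=0$. The entry $*$ imposes no condition.

Global methods that use monotonicity include the polyblock method [15], mixed monotonic programming [11] and convexification [8, 14, 17]. Wu, Bai and Zhang [17] treat smooth strictly monotone problems whose rows all coincide up to sign. They transform these into concave minimization, reverse convex or canonical D.C. problems. Two questions remain. How much easier does a given monotone structure make a global optimization problem? And for which structures does convexification succeed?

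Without monotonicity, accuracy $\varepsilon$ costs order $\varepsilon^{-n}$ evaluations for Lipschitz functions, and order $\varepsilon^{-n/2}$ for functions with bounded second derivatives [12]. Much better rates are known when a convex reformulation exists [4], and sufficient conditions for such a reformulation appear in [9]. Sign patterns have been studied for linear programs [6] and integer linear systems [7]. We know of no complexity classification by sign pattern for nonlinear programs.

Let $Q_S(\varepsilon)$ be the worst-case number of evaluations needed for 1-Lipschitz problems with pattern $S$. Our main result is that, for every $S$ and $0<\varepsilon\leqslant 1/8$,

$$\tfrac12(8\varepsilon)^{-\nu}-1\ \leqslant\ Q_S(\varepsilon)\ \leqslant\ 1+(m+1)\,n\,\varepsilon^{-2\nu}\ln(1/\varepsilon).\tag{1.2}$$

Here $\nu$ is the largest number of *circuits* that pass through one row and share no variable. A circuit is a closed chain of functions in which each function and the next pull some variable in opposite directions. Thus $\nu$ takes the place of the dimension in the classical bound. Both exponents $\nu$ and $2\nu$ occur. The bounds count evaluations. When row $0$ has only entries $+$ and $-$, we also obtain a bound on the running time, with exponent $2\nu+1$.

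Section 2 reduces the complexity of (1.1) to a count of minimal points. Section 3 estimates this count by circuits and proves (1.2). Section 4 gives the exact exponent for smooth functions that are uniformly strictly monotone in all variables, which is the setting of [17] with arbitrary signs. Section 5 answers the convexification question for smooth strictly monotone problems. Section 6 presents a pattern with exponent $5/2$.

## 2. Complexity and Minimal Points

Throughout, $\|\cdot\|$ is the maximum norm.

DEFINITION 2.1. A point $x\in X$ is an *$\varepsilon$-solution* of (1.1) if $g_0(x)\leqslant v^*+\varepsilon$ and $g_j(x)\leqslant\varepsilon$ for $j\geqslant1$. An *evaluation* returns $g_0(x),\ldots,g_m(x)$ at a chosen point. Consider randomized algorithms that, for every feasible problem with pattern $S$ and 1-Lipschitz functions, find an $\varepsilon$-solution with probability at least $1/2$. The least worst-case number of evaluations of such an algorithm is $Q_S(\varepsilon)$.

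All our upper bounds are attained by deterministic algorithms.

DEFINITION 2.2. The *literals* of $x_i$ are the functions $\xi_i=x_i-\frac12$ and $-\xi_i$. Let $L_j$ contain $\xi_i$ if $S_{ji}\in\{+,*\}$ and $-\xi_i$ if $S_{ji}\in\{-,*\}$. We say that row $j$ *contains* these literals, and write

$$x\preceq_j y\iff a(x)\leqslant a(y)\ \text{ for all } a\in L_j.$$

Problem (1.1) has pattern $S$ exactly when $x\preceq_j y$ implies $g_j(x)\leqslant g_j(y)$ for every $j$. Two points are *$j$-equivalent* if each is $\preceq_j$ the other. A point $p$ of a set $F$ is *$j$-minimal* if every $q\in F$ with $q\preceq_jp$ is $j$-equivalent to $p$.

DEFINITION 2.3. Let $G_N$ be the set of centres of the $N^n$ cubes of side $1/N$ that subdivide $X$. A set $F_l\subseteq G_N$ is *$l$-lower* if $y\in F_l$, $x\in G_N$ and $x\preceq_l y$ imply $x\in F_l$. Let $\Pi_j(N)$ be the largest number of pairwise inequivalent $j$-minimal points in a set of the form

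$$F=\bigcap_{l\neq j}F_l\subseteq G_N,\qquad F_l\ \text{ $l$-lower}.\tag{2.1}$$

Put $\Pi(N)=\max_j\Pi_j(N)$.

In other words, $\Pi_j(N)$ is the size of the largest Pareto frontier that the other rows can create for row $j$.

THEOREM 2.1. *For every sign pattern $S$:*

(i) $Q_S(\varepsilon)\leqslant 1+(m+1)\,n\,\Pi(N)\ln N$ *if* $N\geqslant 1/(2\varepsilon)$;

(ii) $Q_S(\varepsilon)\geqslant\frac12\Pi(N)-1$ *if* $N<1/(4\varepsilon)$.

*Proof.* (i) We bound a Helly number and then pass to a centerpoint algorithm, following the scheme used for convex problems in [2]. For $x\in G_N$, call $O_j(x)=\{y\in G_N: x\preceq_j y\}$ an *orthant of type* $j$. Put $H=(m+1)\Pi(N)$.

We claim that an inclusion-minimal cover of $G_N$ by orthants has at most $H$ members. Fix $j$, and let $F$ be the set of points that lie in no member of type different from $j$. This set has the form (2.1). Each member $O$ of type $j$ contains a point $q_O$ that lies in no other member, so $q_O\in F$. Choose a $j$-minimal point $p_O\preceq_j q_O$ of $F$. Any member containing $p_O$ has type $j$, hence contains $q_O$, hence is $O$. So $p_O$ lies in $O$ and in no other member. The points $p_O$ are therefore pairwise inequivalent, and there are at most $\Pi_j(N)$ members of type $j$. This proves the claim.

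It follows that for every nonempty $R\subseteq G_N$ there is $x\in G_N$ with

$$|R\cap O_j(x)|\geqslant |R|/H,\qquad j=0,\ldots,m.\tag{2.2}$$

Otherwise the orthants containing fewer than $|R|/H$ points of $R$ would cover $G_N$. At most $H$ of them would then cover $R$, which is impossible.

The algorithm starts with $R=G_N$. While $R\neq\emptyset$, it evaluates the functions at a point $x$ satisfying (2.2). If $g_j(x)>\varepsilon$ for some $j\geqslant1$, it removes $O_j(x)$ from $R$. Otherwise it records $x$ and removes $O_0(x)$. After $k$ steps $|R|\leqslant N^ne^{-k/H}$, so there are at most $1+Hn\ln N$ steps.

Let $\hat x\in G_N$ be within $\varepsilon$ of an optimal solution. Since $g_j(\hat x)\leqslant\varepsilon$ for $j\geqslant1$, the point $\hat x$ is removed with some $O_0(x)$, where $x$ is recorded. Then $g_0(x)\leqslant g_0(\hat x)\leqslant v^*+\varepsilon$. The best recorded point is thus an $\varepsilon$-solution.

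(ii) We may assume $\Pi(N)\geqslant2$. Choose $j$ and $F$ attaining $\Pi(N)$, and let $P$ contain one point from each class of $j$-minimal points of $F$. Put $\delta=1/(4N)>\varepsilon$, so that the grid spacing is $4\delta$. Define

$$d_l(x,q)=\max\big(\{0\}\cup\{a(x)-a(q):a\in L_l\}\big),\qquad g_l(x)=\min_{q\in F}d_l(x,q)\quad(l\neq j).$$

Let $\bar g(x)$ be the number

$$\max_{q\in P}\ \min_{a\in L_j}\ \big(a(x)-a(q)+3\delta\big)$$

truncated to $[0,\delta]$. For $p\in P$, *problem $p$* consists of the functions $g_l$, $l\ne j$, and

$$g_j^p(x)=\min\{\bar g(x),\,d_j(x,p)\}.$$

These functions are 1-Lipschitz, have pattern $S$, are nonnegative and vanish at $p$. Hence $v^*=0$.

Let

$$U_p=\{x:\ a(p)-3\delta<a(x)<a(p)+\delta\ \text{ for all }a\in L_j\}.$$

If $p,q\in P$ and $a(q)-3\delta<a(x)<a(p)+\delta$ for all $a\in L_j$, then $q\preceq_jp$, and so $q=p$. This shows both that the sets $U_p$ are pairwise disjoint and that $g_j^p=\bar g$ outside $U_p$.

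Let $x$ be an $\varepsilon$-solution of problem $p$, and choose $\hat x\in G_N$ with $\|\hat x-x\|\leqslant2\delta$. For each $l\neq j$ there is $q\in F$ with $d_l(x,q)<\delta$. Then $\hat x\preceq_lq$, so $\hat x\in F_l$. Therefore $\hat x\in F$, and $q'\preceq_j\hat x$ for some $q'\in P$. This gives $\bar g(x)=\delta>g_j^p(x)$, so $x\in U_p$.

Consider an algorithm using $k$ evaluations, and fix its random choices. Run it for at most $k$ evaluations with $\bar g$ as function $j$. Its run on problem $p$ is the same unless one of the evaluated points lies in $U_p$, and its output lies in at most one $U_p$. So it solves at most $k+1$ of the problems. Averaging over the random choices gives $k+1\geqslant|P|/2$. □

## 3. Circuits of a Sign Pattern

DEFINITION 3.1. A *circuit through row $j$* is a sequence $a_1,\ldots,a_k$, $k\geqslant 1$, of literals of distinct variables such that

(a) $-a_1\in L_j$ and $a_k\in L_j$;

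(b) for each $t<k$, some row other than $j$ contains $a_t$ and $-a_{t+1}$.

Let $\nu_j$ be the largest number of variable-disjoint circuits through $j$. Let $\tau_j$ be the least size of a set of variables meeting all circuits through $j$.

For example, an entry $S_{ji}=*$ gives a circuit of length one. Two rows with opposite signs in two columns give a circuit of length two.

DEFINITION 3.2. A *network* of $S$ is a directed multigraph $\Gamma$ on the rows, with at most one arc for each variable $x_i$. That arc goes from a row containing $-\xi_i$ to a row containing $\xi_i$, and may be a loop. Let $\beta$ denote the cyclomatic number (arcs minus vertices plus components), and put

$$w_j=\max_\Gamma\ \big(\beta(\Gamma)-\beta(\Gamma-j)\big).$$

We write $\nu$, $\tau$ and $w$ for the maxima of $\nu_j$, $\tau_j$ and $w_j$ over $j$.

Cycles in a network may traverse arcs in either direction, and circulations may take either sign. The number $\beta(\Gamma)-\beta(\Gamma-j)$ is the dimension of the space of circulations restricted to the arcs at $j$.

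THEOREM 3.1. *For all $j$ and $N$,*

$$N^{\nu_j}\leqslant\Pi_j(N)\leqslant N^{\tau_j}.\tag{3.1}$$

*If $w_j\geqslant1$, then also $\Pi_j(N)\geqslant (N/(2w_j))^{w_j}$.*

*Proof.* Let $Z$ be a set of $\tau_j$ variables meeting all circuits through $j$. Let $p,q$ be $j$-minimal points of a set (2.1) that agree on $Z$. For the upper bound it suffices to show that they are $j$-equivalent.

Let $B$ be the set of literals $a$ with $a(q)>a(p)$. These belong to distinct variables outside $Z$. For $a,b\in B$, draw an arc $a\to b$ if some row other than $j$ contains $a$ and $-b$. Let $D$ consist of $\{a\in B:-a\in L_j\}$ and all literals reachable from this set. Then $D\cap L_j=\emptyset$, since a shortest path from the set to $L_j$ would be a circuit avoiding $Z$.

Let $r$ agree with $q$ on the variables of $D$ and with $p$ elsewhere. For any literal $c$,

$$c(r)\leqslant c(p)\ \text{ unless }c\in D,\qquad c(r)\leqslant c(q)\ \text{ unless }-c\in B\setminus D.\tag{3.2}$$

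Take $l\neq j$. If $L_l\cap D=\emptyset$, then $r\preceq_lp$. Otherwise every $c\in L_l$ with $-c\in B$ has $-c\in D$, and then $r\preceq_lq$. In both cases $r\in F_l$, so $r\in F$. By (3.2) and the choice of $D$, we have both $r\preceq_jp$ and $r\preceq_jq$. Minimality now makes $p$ and $q$ $j$-equivalent.

For the lower bound in (3.1), take $\nu_j$ variable-disjoint circuits. For each consecutive pair of literals, impose $a_t(x)\leqslant a_{t+1}(x)$ in a row given by (b). This defines a set $F$ of the form (2.1). Assign to each circuit one of the $N$ values that literals take on $G_N$, and let $x\in F$ give that value to all literals of the circuit. If $y\in F$ and $y\preceq_jx$, then on each circuit

$$a_1(x)\leqslant a_1(y)\leqslant a_k(y)\leqslant a_k(x)=a_1(x).$$

Minimal points below different assignments are therefore inequivalent. There are $N^{\nu_j}$ assignments.

For the last bound, take a network attaining $w_j$. Let $A_l(z)$ be the inflow minus the outflow at $l$ when the arc of $x_i$ carries $z_i$. Let $c$ be a grid point nearest to the centre of $X$. The sets $F_l=\{x\in G_N:A_l(x-c)\leqslant0\}$ are $l$-lower. Since $\sum_lA_l=0$, every $y\in F$ satisfies $A_j(y-c)\geqslant0$.

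Suppose that $x=c+z/N\in G_N$, where $z$ is a circulation. Then $x\in F$ and $A_j(x-c)=0$. Hence every $y\in F$ with $y\preceq_jx$ agrees with $x$ on the arcs at $j$. (For a loop this holds because both of its literals lie in $L_j$.) Choose $w_j$ cycles whose restrictions to these arcs are linearly independent. Combine them with integer coefficients between $0$ and $\lfloor (N-1)/(2w_j)\rfloor$. The resulting points stay in $G_N$ and yield at least $(N/(2w_j))^{w_j}$ inequivalent minimal points. □

The upper bound in (3.1) is analogous to the bound on the number of fixed points of a discrete dynamical system by a set meeting its positive feedback cycles [1, 13]. The next proof adapts the matching argument behind Gallai's theorem on disjoint paths [5].

THEOREM 3.2. *For every $j$,*

$$\nu_j\leqslant w_j\leqslant\tau_j\leqslant2\nu_j.$$

*The number $\nu_j$, and a set of at most $2\nu_j$ variables meeting all circuits through $j$, can be computed in polynomial time.*

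*Proof.* Variable-disjoint circuits through $j$ form arc-disjoint closed trails in a network, and each trail contains a cycle through $j$. Hence $\nu_j\leqslant w_j$. Letting $N\to\infty$ in Theorem 3.1 gives $w_j\leqslant\tau_j$.

For the last inequality, form an undirected graph on the $2n$ literals. Join each $a$ to $-a$, and call this matching $M$. Join two literals of different variables if a row other than $j$ contains both. For each $a\in L_j$, add a *terminal* vertex adjacent only to $a$, and associate with it the variable of $a$.

The $M$-augmenting paths are the paths from a terminal through $-a_1,a_1,\ldots,-a_k,a_k$ to a terminal, where $a_1,\ldots,a_k$ is a circuit through $j$. A maximum matching therefore has $n+\nu_j$ edges. By the Tutte–Berge formula [10], there is a vertex set $W$ such that

$$n+\nu_j=|W|+\sum_K\lfloor |K|/2\rfloor,$$

where $K$ ranges over the components left after deleting $W$. Edmonds' algorithm finds a maximum matching and such a set in polynomial time [10].

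Call a vertex of $K$ *loose* if $M$ does not match it within $K$, and let $u_K$ be the number of loose vertices of $K$. Let $e_W$ be the number of edges of $M$ inside $W$, and $t_W$ the number of terminals in $W$. Subtracting $|M|=n$ gives

$$\nu_j=e_W+t_W+\sum_K\lfloor u_K/2\rfloor.$$

Let $Z$ consist of the variables of these $e_W$ edges, of these $t_W$ terminals, and of all but one of the loose vertices in each component with $u_K\geqslant2$. Then $|Z|\leqslant2\nu_j$.

Suppose that an augmenting path avoids the variables in $Z$. It starts at a loose vertex, along an edge outside $M$. It meets no second loose vertex of that component, so it can neither end there nor leave along an edge of $M$. It therefore enters $W$ along an edge outside $M$, at a vertex that is not a terminal. The next edge is in $M$ and leads out of $W$ to a loose vertex, from which the path continues outside $M$. The argument repeats, so the path never ends. This contradiction shows that $Z$ meets every circuit through $j$. □

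COROLLARY 3.1. *The bounds (1.2) hold for every pattern and every $0<\varepsilon\leqslant1/8$, and the upper bound holds with $\tau$ in place of $2\nu$. Consequently, for any family of patterns:*

(i) *$Q_S(\varepsilon)$ is bounded by a polynomial in $n$, $m$ and $1/\varepsilon$ if and only if $\nu$ is bounded on the family;*

(ii) *$Q_S(\varepsilon)$ is bounded by a polynomial in $n$, $m$ and $\ln(1/\varepsilon)$ if and only if no pattern in the family has a circuit.*

*Proof.* Apply Theorem 2.1 with $N=\lceil1/(2\varepsilon)\rceil\leqslant1/\varepsilon$ and with $N=\lceil1/(8\varepsilon)\rceil<1/(4\varepsilon)$, and use Theorems 3.1 and 3.2. For necessity in (i) and (ii), fix a pattern and let $\varepsilon\to0$. □

COROLLARY 3.2. *Suppose that each literal lies in at most one row. Then $\tau=w$, and for fixed $S$ the number $Q_S(\varepsilon)+1$ has order $\varepsilon^{-w}$ up to a factor $\ln(1/\varepsilon)$.*

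*Proof.* There is a unique maximal network $\Gamma$, and every circuit through $j$ is a closed trail of $\Gamma$ through $j$. Delete arcs at $j$ that lie on cycles, one at a time. Each deletion lowers $\beta$ by one and leaves $\Gamma-j$ unchanged. After $\beta(\Gamma)-\beta(\Gamma-j)$ deletions no cycle passes through $j$. Thus $\tau_j\leqslant w_j$, and Theorems 2.1 and 3.1 apply. □

REMARK 3.1. Neither exponent in (1.2) can be improved in terms of $\nu$. A single row of $n$ entries $*$ has $\nu=w=n$. Two opposite rows of $n=2k+1$ signs have $\nu=k$ and $w=2k$.

REMARK 3.2. The algorithm of Theorem 2.1 may do much work between evaluations. This cannot be avoided in general unless P = NP. A clause of 3-SAT is a constraint such as $\min\{1-x_1,x_2,x_3\}\leqslant0$, and patterns made of such rows and a constant objective have $\nu\leqslant1$. The difficulty disappears when row $0$ has only signs. The method is then a version of the backdoor technique for satisfiability [16].

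COROLLARY 3.3. *Suppose that all entries of row $0$ are $+$ or $-$, that the functions are 1-Lipschitz, and that $\varepsilon\leqslant1/2$. After polynomial preprocessing, an $\varepsilon$-solution can be found with at most $n\varepsilon^{-2\nu_0-1}$ evaluations and $O(n+m)$ operations per evaluation.*

*Proof.* Reflect variables so that row $0$ is positive. Compute $Z$ for row $0$ by Theorem 3.2, and put $N=\lceil1/(2\varepsilon)\rceil$. Each constraint row contains at most one literal $-\xi_i$ with $x_i\notin Z$, since two of them would give a circuit avoiding $Z$.

Fix grid values of the variables in $Z$. Let $Y$ be the set of grid points in this slice at which all constraints are at most $\varepsilon$. Start from the least point $x$ of the slice, and maintain $x\leqslant y$ for all $y\in Y$. Suppose that $g_l(x)>\varepsilon$ for some $l\geqslant1$. If $Y\neq\emptyset$, then row $l$ has a literal $-\xi_i$ with $x_i\notin Z$, and $y_i>x_i$ for all $y\in Y$. So raise $x_i$ by one grid step, or conclude that $Y=\emptyset$ if this is impossible.

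Within $nN$ evaluations we find the least point of $Y$, which minimizes $g_0$ on $Y$, or learn that $Y$ is empty. The best point over the $N^{|Z|}$ slices is an $\varepsilon$-solution. □

## 4. The Exact Exponent for Smooth Strictly Monotone Programs

In this section all entries of $S$ are $\pm1$. For a nonempty set $J$ of rows, let $C(J)$ be the set of columns that contain both signs within $J$. Then

$$w=\max_J\ \big(|C(J)|-|J|+1\big).\tag{4.1}$$

Indeed, a component of a network with vertex set $J$ has at most $|C(J)|$ arcs, which gives one inequality. For the other, fix $j\in J$ and use each variable of $C(J)$ to join $j$ to a row of $J$ with the opposite sign.

We consider 1-Lipschitz functions $g_j\in C^2(X)$ satisfying

$$S_{ji}\frac{\partial g_j(x)}{\partial x_i}\geqslant\eta,\qquad |d^{\mathrm T}\nabla^2g_j(x)d|\leqslant\|d\|^2\qquad\text{for all }x,d,i,j.\tag{4.2}$$

THEOREM 4.1. *Let $S$ have entries $\pm1$, and let $0<\eta\leqslant1/(4n(m+1))$. If $w\geqslant1$, the worst-case number of evaluations needed to find an $\varepsilon$-solution of a feasible problem in the class (4.2) is*

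$$\Theta(\varepsilon^{-w/2})\qquad(\varepsilon\to0),$$

*for both deterministic and randomized algorithms. If $w=0$, it is $O(\ln(1/\varepsilon))$. The constants depend only on $S$ and $\eta$.*

The upper bound rests on a count of nearly optimal boxes, as in the analysis of the cluster problem [3]. No nondegeneracy of the solutions is assumed.

LEMMA 4.1. *Let $g_0,\ldots,g_m$ be in the class (4.2), with $\max_jg_j\geqslant0$ on $X$. Then $Y_h=\{x\in X:\max_jg_j(x)\leqslant2nh^2\}$ meets $O(h^{-w})$ dyadic cubes of side $h$. The constant depends only on $S$ and $\eta$.*

*Proof.* Consider matrices $A$ with $\eta\leqslant S_{ji}A_{ji}\leqslant1$. For a nonempty row set $J_0$ and a column set $C$, let $\gamma(A,J_0,C)$ be the $\ell_1$-distance from $0$ to the convex hull of the vectors $(A_{ji})_{i\in C}$, $j\in J_0$.

We claim that there is $\theta\in(0,1]$, depending only on $S$ and $\eta$, with the following property. If $\gamma(A,J_0,C)\leqslant\theta$, then there are $J\subseteq J_0$, $k\in J$ and $D\subseteq C$ such that

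$$C\subseteq C(J),\qquad |D|=|J|-1,\qquad \|Bu\|\geqslant\theta\|u\|\ \text{ for all }u,\tag{4.3}$$

where $B=(A_{ji}-A_{ki})_{j\in J\setminus\{k\},\,i\in D}$.

If not, take counterexamples with $\theta\to0$. Pass to a subsequence on which $J_0$ and $C$ are fixed and the matrices converge. The limit has $\gamma=0$. By Carathéodory's theorem, $0$ is a convex combination of an affinely independent set $J$ of its restricted rows. No entry vanishes, so $C\subseteq C(J)$. Affine independence gives a set $D$ for which $B$ is nonsingular. Then (4.3) holds far along the sequence, a contradiction.

It suffices to treat small $h$. For $x\in Y_h$ put

$$C=\{i:h\leqslant x_i\leqslant1-h\},\qquad J_0=\{j:g_j(x)\geqslant-2h\}\neq\emptyset,$$

and let $A$ be the Jacobian at $x$. By duality there is $d$ supported on $C$, with $\|d\|\leqslant1$ and $\nabla g_j(x)^{\mathrm T}d\leqslant-\gamma$ for $j\in J_0$. At $x+hd\in X$ the functions outside $J_0$ are negative, and those in $J_0$ are at most $(2n+1)h^2-\gamma h$. Since their maximum is nonnegative, $\gamma\leqslant(2n+1)h\leqslant\theta$. So (4.3) applies.

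Divide $X$ into a bounded number of boxes of diameter at most $\theta/2$. Classify the points of $Y_h$ by their box, by $C,J,k,D$, and by the nearer endpoint of $[0,1]$ in each coordinate outside $C$. The number of classes is bounded.

Let $x$ and $x+u$ be in one class, with $|u_i|\leqslant h$ for $i\in C\setminus D$. Then $|u_i|\leqslant h$ for all $i\notin D$. At both points $|g_j-g_k|\leqslant3h$ for $j\in J$. Taylor's formula and (4.3) give

$$\theta\|u_D\|\leqslant6h+2h+\|u\|^2\leqslant8h+\tfrac{\theta}{2}\|u\|.$$

Either $\|u\|\leqslant h$ or $\|u\|=\|u_D\|$, so $\|u\|\leqslant16h/\theta$. Each class therefore meets $O(h^{-|C\setminus D|})$ cubes. By (4.1) and (4.3), $|C\setminus D|\leqslant w$. □

*Proof of Theorem 4.1.* On a dyadic cube of side $h$, let $\ell_j$ be the affine interpolant of $g_j$ at one vertex and its $n$ neighbours. By (4.2), $|g_j-\ell_j|\leqslant nh^2$ on the cube. Give the cube the lower bound

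$$\min\{\ell_0(x)-nh^2:\ x\text{ in the cube},\ \ell_j(x)\leqslant nh^2,\ j=1,\ldots,m\},$$

which is $+\infty$ if this linear program is infeasible. Starting from $X$, select a cube with the least bound. If $2nh^2\leqslant\varepsilon$, return the solution of its linear program. Otherwise split it into $2^n$ cubes and repeat.

A cube containing an optimal solution has bound at most $v^*$, and hence so does every selected cube. The solution $x$ of its linear program satisfies $g_0(x)\leqslant v^*+2nh^2$ and $g_j(x)\leqslant2nh^2$ for $j\geqslant1$. Thus the output is an $\varepsilon$-solution. Lemma 4.1, applied to $g_0-v^*,g_1,\ldots,g_m$, shows that $O(h^{-w})$ cubes of side $h$ are selected. Summing over dyadic $h$ down to order $\sqrt\varepsilon$ gives the upper bounds.

For the lower bound, let $J$ attain (4.1). Choose a matrix $A$ with signs $S$ and rows $A_j$ such that

$$\frac1{2n(m+1)}\leqslant|A_{ji}|\leqslant\frac1{2n},\qquad\sum_{j\in J}A_{ji}=0\quad(i\in C(J)).$$

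Let $x^0_i=1/2$ for $i\in C(J)$. For other $i$, let $x_i^0$ be $0$ or $1$ according as column $i$ is positive or negative on $J$. Then $\sum_{j\in J}A_j(x-x^0)\geqslant0$ on $X$. The vectors supported on $C(J)$ and annihilated by all $A_j$, $j\in J$, form a space $V$ of dimension at least $w$.

Fix a smooth $\psi\geqslant0$ supported in $(-1,1)^n$, with $\psi(0)>0$ and $|d^{\mathrm T}\nabla^2\psi\,d|\leqslant\|d\|^2$. Define $r$ by $r^2\psi(0)=(m+2)\varepsilon$. Choose $\Omega(r^{-w})$ points $p\in(x^0+V)\cap X$ at mutual distances at least $2r$.

Put $g_j=A_j(x-x^0)$ for $j\in J$ and $g_j=A_j(x-x^0)-1$ otherwise. Obtain problem $p$ by adding

$$(m+2)\varepsilon-r^2\psi((x-p)/r)$$

to one fixed function with index in $J$. For small $\varepsilon$ this problem is in the class (4.2). The point $p$ is feasible, and $g_j(p)=0$ for $j\in J$. Hence an $\varepsilon$-solution $x$ has $g_j(x)\leqslant\varepsilon$ for all $j\in J$. Summing these inequalities gives $\psi((x-p)/r)>0$. These regions are disjoint for different $p$, so the last paragraph of the proof of Theorem 2.1 gives the bound $\Omega(r^{-w})=\Omega(\varepsilon^{-w/2})$. □

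REMARK 4.1. The patterns in Section 3 of [17] contain two opposite rows, so they have the largest possible value $w=n-1$. By contrast, let $m=n\geqslant2$, let $g_0$ be increasing, and let each $g_j$, $j\geqslant 1$, decrease in $x_j$ and increase in the other variables. Then (4.1) gives $w=1$, and the order is $\varepsilon^{-1/2}$ in every dimension.

## 5. Convexification (Concavification) for a Given Pattern

Let $S$ have entries in $\{1,-1,0\}$. Call a problem with pattern $S$ *strict* if its functions are $C^2$ and $\partial g_j/\partial x_i\neq0$ on $X$ whenever $S_{ji}\neq0$. As in [17], consider the functions

$$T_j\big(g_j(t_1(y_1),\ldots,t_n(y_n))\big),\qquad j=0,\ldots,m.\tag{5.1}$$

Here $t_i$ is a $C^2$ map of an interval onto $[0,1]$ with $t_i'\neq0$, and $T_j$ is $C^2$ with $T_j'>0$.

DEFINITION 5.1. A sign matrix is *reducible* if it can be deleted completely by repeating two operations: deleting a row with at most one nonzero entry, and deleting a column that does not contain both signs.

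THEOREM 5.1. *Let $\sigma_0,\ldots,\sigma_m\in\{1,-1\}$. The following are equivalent.*

(i) *Every strict problem with pattern $S$ has a transformation (5.1) that makes function $j$ convex when $\sigma_j=1$ and concave when $\sigma_j=-1$.*

(ii) *The matrix $(\sigma_jS_{ji})$ is reducible.*

*Proof.* Replacing $g_j$ by $\sigma_jg_j$ and $T_j(s)$ by $\sigma_jT_j(\sigma_js)$, we may assume that all $\sigma_j=1$. Put $\kappa_i=t_i''/(t_i')^2$. As in the proof of Theorem 2.1 of [17], the chain rule shows that the Hessian of (5.1) is congruent to

$$\nabla^2g_j+\operatorname{diag}\Big(\kappa_i\frac{\partial g_j}{\partial x_i}\Big)+\frac{T_j''}{T_j'}\nabla g_j\nabla g_j^{\mathrm T}.\tag{5.2}$$

Assume (ii). Number the columns in their order of deletion. Let $s_i$ be the common sign in column $i$ when it is deleted, chosen arbitrarily if there is none. A row survives while it has two nonzero entries. Hence every nonzero entry of a row, except possibly its last, equals the corresponding $s_i$. For $p>1$ take

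$$\kappa_i=s_ip^{\,n+1-i},\qquad t_i(y_i)=-(\ln y_i)/\kappa_i.$$

Fix a nonzero row $j$, restrict to its variables, and let $k$ be the last of them. If $\nabla g_j^{\mathrm T}d=0$, strictness bounds $d_k^2$ by a constant multiple of $\sum_{i\neq k}d_i^2$. So on this hyperplane the quadratic form of the first two terms of (5.2) is at least

$$\big(c_1p|\kappa_k|-c_2|\kappa_k|-c_3\big)\|d\|^2,$$

with positive constants independent of $x$ and $p$. For large $p$ it is positive definite there. By compactness of $X$ and of the unit sphere, (5.2) is then positive definite in these variables for $T_j(s)=e^{\Lambda s}$ with $\Lambda$ large. This proves (i).

Assume (i), and apply it to

$$g_j=\sum_{i:\,S_{ji}\neq0}\big(S_{ji}\xi_i-\tfrac14\xi_i^2\big).$$

Evaluate (5.2) at the centre of $X$. For two nonzero entries $S_{ji}$, $S_{jk}$, the direction $S_{ji}e_i-S_{jk}e_k$ is orthogonal to $\nabla g_j$. Convexity therefore gives

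$$S_{ji}\kappa_i+S_{jk}\kappa_k\geqslant1.\tag{5.3}$$

If $S$ is not reducible, deletion stops at a nonempty submatrix in which every row has at least two nonzero entries and every column has both signs. In it, choose a column $i$ with largest $|\kappa_i|$, a row $j$ with $S_{ji}\neq0$ and $S_{ji}\kappa_i=-|\kappa_i|$, and another nonzero entry $S_{jk}$. The left side of (5.3) is then at most $0$, a contradiction. □

REMARK 5.1. The choices of $\sigma$ cover convex, concave minimization, reverse convex and canonical D.C. reformulations. A matrix without zeros is reducible exactly when at most one column has both signs. For such patterns, a convex reformulation (5.1) of every strict problem therefore exists exactly when $w=0$. In every other case where (i) holds, two rows are opposite in at least $n-1$ columns, and $w\geqslant n-2$. So the patterns without zeros that have $1\leqslant w\leqslant n-3$ admit no general reformulation of these kinds, although Theorem 4.1 shows that they are easier to solve than those in [17].

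## 6. An Example with a Fractional Exponent

EXAMPLE 6.1. Let $n=5$, $m=4$ and

$$S=\begin{pmatrix}+&+&+&0&*\\ -&0&0&*&0\\ 0&-&0&*&0\\ 0&0&-&*&0\\ *&*&0&0&0\end{pmatrix},$$

with the objective in the top row. We show that, for some positive constants $c,c'$ and all small $\varepsilon$,

$$c\,\varepsilon^{-5/2}\leqslant Q_S(\varepsilon)\leqslant c'\varepsilon^{-5/2}\ln(1/\varepsilon).\tag{6.1}$$

Label the grid values $0,\ldots,N-1$. Each constraint has two variables, so $\Pi_j(N)\leqslant N^2$ for $j\geqslant1$. For $j=0$, the sets (2.1) are those of the form

$$x_i\geqslant D_i(x_4)\quad(i=1,2,3),\qquad y=(x_1,x_2)\in E,$$

with arbitrary integer functions $D_i$ and an arbitrary set $E$. The variable $x_5$ is free. Hence $\Pi_0(N)$ is $N$ times the largest possible number of minimal feasible triples $(y,x_3)$.

For an upper bound, put $K=\lceil\sqrt N\rceil$. A minimal triple is determined by $y$. If it is feasible with $x_4=z$, then $y$ is minimal among the points of $E$ above $(D_1(z),D_2(z))$.

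At most $NK$ points $y\in E$ have no point $y-se_1\in E$ with $1\leqslant s\leqslant K$, since each horizontal line has at most $K$ of them. For every other minimal triple, minimality forces $D_1(z)\leqslant y_1<D_1(z)+K$. For fixed $z$, these points $y$ are pairwise incomparable, so there are at most $K$ of them. Altogether $\Pi_0(N)\leqslant2N^2K$.

For a lower bound, let $N=K^2$. Write $x_4=Ku+v$ with $0\leqslant u,v<K$, and take

$$D_1=Ku,\qquad D_2=Kv,\qquad D_3=2K-2-u-v,$$

$$E=\{y:\ (y_1\bmod K)+(y_2\bmod K)=K-1\}.$$

For $y\in E$, the least feasible $x_3$ is

$$\varphi(y)=2K-2-\lfloor y_1/K\rfloor-\lfloor y_2/K\rfloor.$$

If $y'\in E$, $y'\leqslant y$ and $\varphi(y')\leqslant\varphi(y)$, then $y'$ and $y$ lie in the same $K\times K$ block, and so $y'=y$. All $K^3$ triples $(y,\varphi(y))$ are therefore minimal, and $\Pi_0(N)\geqslant N^{5/2}$.

Theorem 2.1 now gives (6.1), with $N$ in part (ii) taken to be the largest square below $1/(4\varepsilon)$.

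## 7. Conclusions

For Lipschitz programs on a box, the circuits of the sign pattern determine the exponent of the evaluation complexity within a factor of two. They decide exactly which families of patterns need only polynomially many evaluations. For smooth programs that are uniformly strictly monotone in all variables, the exponent is exactly $w/2$. Whether every strict problem with a given pattern can be convexified or concavified by (5.1) is decided by a deletion procedure.

We have not determined the Lipschitz exponent for every pattern. It lies between $w$ and $\tau$, and Example 6.1 shows that no integer-valued parameter can give it in general.
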